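# MINIMAX LIMITS OF DETERMINISTIC CONFORMAL TRACKING ON A PERIODICALLY RECALIBRATED QUANTILE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boundary-aware Conformal Recalibration (BaCR) lets fast trackers choose among precomputed quantiles, which a slower recalibrator shifts and rescales every $P$ steps. We determine how well this architecture can perform when the method is deterministic, the scores are bounded but otherwise arbitrary, and each tracker has $m$ thresholds between refits. The minimax pinball regret over $T$ steps has order $\sqrt T+\sqrt{PT}/m$, and a grid spaced like Cauchy quantiles attains it. Periodic affine refits of an evenly spaced grid achieve only $\sqrt T+\sqrt{PT/m}$, once the number of periods is at least of order $m$. For $m\ge3$ we also find the order of the whole trade-off between component-wise coverage error and regret. In the limit of a loose coverage tolerance and then long periods, we obtain its exact constant for every grid shape. We do the same when $N$ components share refits that are triggered by saturation. For the best large grids, this constant is proportional to $\kappa_N^2$, where $\kappa_N=\sqrt N$ for $N\le3$ and $\kappa_N$ increases to the periodic value $\pi$. The benefit of triggering therefore disappears as the number of components grows.

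## 1 INTRODUCTION

Online conformal methods keep empirical coverage near its target on arbitrary sequences by moving a threshold after each observation (Gibbs & Candès, 2021). In multivariate forecasting, candidate thresholds often come from a quantile network that is too costly to retrain.

BaCR (Anonymous, 2026) divides the adaptation between two time scales. Each component has a tracker that moves within a finite grid of quantiles. Every $P$ steps, a recalibrator applies an affine map to each grid, guided partly by how close the trackers came to the boundary. The accompanying theorem expresses the coverage error on every sequence through tracker movement and clipping. It does not bound efficiency, and it leaves open what a better tracker or recalibrator could achieve.

The architecture has a built-in conflict. A grid must be wide, because it cannot move until the next refit. It must also be fine, because an adverse sequence can exploit rounding at every step. Rescaling improves one property at the expense of the other. We show that the cost of this conflict is governed by a single affine invariant of the grid, which no affine recalibrator can change.

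All results concern deterministic methods, bounded scores, and worst-case regret against the best fixed threshold or interval. We contribute the following.

- **Minimax rates.** With $m$ thresholds and $K=T/P$ grids, the minimax regret has order $\sqrt T+T/(m\sqrt K)$, however the refits are timed. Order $\sqrt P$ thresholds are thus necessary and sufficient for the unrestricted rate $\sqrt T$. For $m\ge3$ we also determine the trade-off with coverage (Theorem 1).
- **Exact asymptotic constants.** We compute the price of every grid shape under periodic and triggered refits (Theorem 2). We then find the asymptotically best shape for every number of components (Theorem 3).
- **A limit for BaCR.** Suppose its frozen quantile curve is time-invariant and bi-Lipschitz, and its target level is rational. With the step size $P^{-1/2}$ suggested in its analysis, BaCR has Winkler regret $\Omega(P^{1/4}\sqrt T)$ over long horizons. This holds for every deterministic affine recalibrator, even when all quantile levels in its range are available (Corollary 1).

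## 2 RELATED WORK

**Coverage and Efficiency in Online Conformal Prediction.** Quantile tracking is gradient descent on the pinball loss (Gibbs & Candès, 2021; Angelopoulos et al., 2023), so standard regret bounds apply to it (Zinkevich, 2003). Gui et al. (2026), Liang et al. (2026) and Liu (2026) prove sharp rates for what a pathwise coverage constraint costs on stochastic data. Their methods may choose any threshold at any time. We study the further cost of committing in advance to finitely many thresholds.

**Online Learning with Few Updates.** The closest result is by Chen et al. (2020). They show that online convex optimization with fewer than $K$ switches has minimax regret $\Theta(T/\sqrt K)$, which corresponds to $m=1$. Our adversary builds on their one-dimensional strategy, which compares the learner's action with a multiple of the accumulated gradient and stops when that sum is large. For $m\ge2$ the learner can switch at every step, so their lower bound no longer applies. Sherman & Koren (2021) treat randomized learners with few switches. Bhaskara et al. (2023) let the learner query which of several actions is best before acting, whereas our tracker must choose before seeing the score.

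**Quantization and Event Triggering.** Optimizing a point density is the classical method of high-resolution quantization (Gray & Neuhoff, 1998). Widening a quantizer multiplicatively when it saturates goes back to Jayant (1973). Åström & Bernhardsson (2002) compare periodic and triggered sampling in stochastic control, and Meister et al. (2022) show that a triggering rule can lose its advantage with many agents. Our sharp lower bound for $N>3$ uses the mixability theorem of Wang & Wang (2011).

## 3 PROBLEM SETUP

**Component-wise Calibration.** Fix a tail level $\beta\in(0,1)$ and let $\sigma^2=\beta(1-\beta)$. At time $t$, the method issues a threshold $q_{j,t}\in\mathbb R$ for each component $j\le N$ and then observes scores $R_{j,t}\in[0,1]$. Define

$$g_{j,t}=\mathbf 1\{R_{j,t}>q_{j,t}\}-\beta,\qquad S_{j,t}=\sum_{s\le t}g_{j,s}.$$

The coverage error of component $j$ at time $t$ is $|S_{j,t}|/t$. Efficiency is measured by the pinball loss $\ell(q,R)=\max\{(1-\beta)(R-q),\,\beta(q-R)\}$ and the average regret

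$$\mathrm{Reg}_T=\frac1N\sum_{j=1}^N\ \max_{u\in[0,1]}\sum_{t\le T}\big[\ell(q_{j,t},R_{j,t})-\ell(u,R_{j,t})\big].$$

One endpoint of a $(1-\alpha)$-interval corresponds to $\beta=\alpha/2$. A symmetric interval corresponds to absolute residuals and $\beta=\alpha$, and its Winkler regret is $(2/\alpha)\mathrm{Reg}_T$.

**Grid Methods.** A *grid family* $\mathcal A$ consists of nonempty subsets of $\mathbb R$ of size at most $m$, and is closed under the maps $A\mapsto b+sA$ with $s>0$. We write $\mathcal A_m$ for the family of all such sets and $[A]$ for the affine images of one frozen grid $A$.

A method divides time into epochs common to all components. At the start of an epoch, it gives each component a grid from $\mathcal A$. Until the epoch ends, that component's thresholds must come from this grid. Every choice may be an arbitrary deterministic function of the past. A *periodic* method has epochs of length $P$. A *triggered* method may end an epoch after any observation, subject to the budgets below.

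**Two Minimax Values.**

- For a known horizon $T=KP$, let $\mathrm{Reg}^*_T$ be the infimum of the worst-case regret over methods that use at most $K$ epochs.
- For an infinite horizon, consider methods that start at most $t/P+O(1)$ epochs by time $t$, uniformly over sequences, and that guarantee $|S_{j,t}|\le B$ for all $j$ and $t$. Let $\rho(B)$ be the infimum over these methods of $\limsup_T\sup_R\mathrm{Reg}_T/T$.

Thus $\rho(B)$ is the excess loss per step needed to keep every coverage error at most $B/t$. The superscripts "per" and "trig" indicate the schedule.

**Shape Constants.** Let $d(z,A)=\min_{x\in A}\ell(x,z)$ be the cost of rounding $z$ to $A$. On $\mathbb R^N$ we use the normalized inner product $\langle z,z'\rangle=\frac1N\sum_jz_jz_j'$ and its norm. Define

$$h_\infty(\mathcal A)=\inf_{A\in\mathcal A}\max_{z\in\mathbb R}\frac{d(z,A)}{1+z^2},\qquad h_N(\mathcal A)=\inf_{A_1,\dots,A_N\in\mathcal A}\ \max_{\|z\|\le1}\frac1{2N}\sum_{j=1}^Nd(z_j,A_j).\tag{1}$$

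## 4 METHODOLOGY

**Overview.** Our upper bounds keep the two modules of BaCR. The recalibrator centers each grid according to the component's accumulated coverage error. The tracker deliberately overreacts to errors within the epoch and then rounds to the grid. Overreacting earns a gain that is quadratic in the displacement, and this gain pays for coarse spacing far from the center.

Suppose epoch $k$ starts after time $t_k$. Index its steps by $i$, and let $G_i\in\mathbb R^N$ be the sum of its first $i$ feedback vectors $g$, with $G_0=0$.

> **Algorithm 1** Tracking on a recalibrated grid
>
> **Require:** inverse step size $L>0$; templates $A_1,\dots,A_N\in\mathcal A$
>
> **for** epoch $k=1,2,\dots$ **do**
> 1. Give component $j$ the grid $\frac12+(S_{j,t_k}+r_kA_j)/L$.
> 2. At each step $i$, compute the state $z_i$ and choose $x_{j,i}\in\arg\min_{x\in r_kA_j}\ell(x,z_{j,i})$. Issue $\frac12+(S_{j,t_k}+x_{j,i})/L$ and observe $g_i$.
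> 3. When the epoch ends, set the next radius $r_{k+1}$.

**Periodic Version.** Take $h$ and a common template $A$ such that $d(z,A)\le h(1+z^2)$ for all $z$. For $\varepsilon\in(0,1)$, set

$$\lambda=\frac{1-\varepsilon}P,\qquad r_k=r=\frac{2h}\lambda,\qquad z_i=\frac{G_{i-1}}{\varepsilon+\lambda i}.\tag{2}$$

**Triggered Version.** Take $h$ and templates such that $\frac1N\sum_jd(z_j,A_j)\le2h$ whenever $\|z\|\le1$. Fix an integer $J\ge2$ and let $P'=\lceil P(J+1)/(J-1)\rceil$. Let $\Pi_k$ be the projection onto the ball of radius $r_k$, and set $z_1=0$ and $z_{i+1}=\Pi_k(z_i+Jg_i)$.

The epoch ends when it *saturates*, meaning $\|G_i\|\ge r_k$, or after $JP'$ steps. Let $n_k$ be its length and $\chi_k$ the indicator of saturation. Starting from $r_1=1$, update

$$r_{k+1}^2=r_k^2\,(1+\xi_k/J^2),\qquad \xi_k=\chi_k-n_k/P'.\tag{3}$$

The grids thus expand when saturation is more frequent than the refit budget allows.

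**Templates.** For $\theta\in(0,1]$, let $\psi_\theta(z)=\theta+(1-\theta)z^2$. Our best templates have the form $\{0,\pm a_1,\dots,\pm a_n\}$, where

$$a_0=0,\qquad a_{i+1}=a_i+\delta\,\psi_\theta(a_i).\tag{4}$$

They are evenly spaced when $\theta=1$. Otherwise, for small $\delta$, they approximate the quantiles of a truncated Cauchy law.

## 5 THEORETICAL ANALYSIS

Constants hidden by $\asymp$ depend only on $\beta$. All proofs are in Appendix A.

**Theorem 1** (Minimax rates)**.** *For the family $\mathcal A_m$, all $N$ and $P$, and either schedule, the following hold.*

*(a) If $m\ge1$ and $T=KP\ge\sigma^{-2}$, then*
$$\mathrm{Reg}_T^*\asymp\sqrt T+\frac{\sqrt{PT}}m.$$

*(b) If $m\ge3$ and $B\ge6$, then*
$$\rho(B)\asymp\frac1B+\min\Big\{\frac1m,\ \frac P{m^2B}\Big\}.$$

By (a), having $m$ well-placed thresholds is worth as much as refitting a single threshold $m^2$ times as often. By (b), recalibration cannot improve the order of the loss when $B\le P/m$. In that range the proof attains the optimal order with a grid that never moves.

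The next theorem identifies the price of an arbitrary grid family.

**Theorem 2** (Exact price of a grid shape)**.** *For every grid family $\mathcal A$ and every $N$,*

$$\lim_{P\to\infty}\lim_{B\to\infty}\frac{B\rho^{\rm per}(B)}P=h_\infty(\mathcal A)^2,\qquad\lim_{P\to\infty}\lim_{B\to\infty}\frac{B\rho^{\rm trig}(B)}P=h_N(\mathcal A)^2,\tag{5}$$

*where each inner limit may be read as a lower or an upper limit. Moreover, if $K\ge h_\infty^{-2}$, the periodic minimax regret satisfies*

$$\tfrac18h_\infty\sqrt{PT}\le\mathrm{Reg}^*_T\le\tfrac12\sqrt T+h_\infty\sqrt{PT}.\tag{6}$$

It remains to optimize the shape.

**Theorem 3** (Optimal grids)**.** *For each fixed $N\in\{1,2,\dots\}\cup\{\infty\}$, as $m\to\infty$,*

$$h_N(\mathcal A_m)=(\kappa_N+o(1))\frac{\sigma^2}m,\qquad\kappa_N=\min_{0<\theta\le1}\int_0^{\sqrt N}\frac{dz}{\theta+(1-\theta)z^2}.$$

*The templates (4) with the minimizing $\theta$ attain this value. For $N\le3$, the minimizer is $\theta=1$ and $\kappa_N=\sqrt N$. For $N>3$, the minimizer is less than $1$. Finally, $\kappa_N\uparrow\kappa_\infty=\pi$.*

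In these limits, the best periodic method loses $(\pi\sigma^2/m)^2P/B$ per step. Triggering divides the loss by $(\pi/\kappa_N)^2$, which is $\pi^2$ for one component and tends to $1$ for many. The reason is heterogeneity. A few components can move far from their centers while the average displacement remains too small to justify a shared refit. Every grid then needs the same long tails as under a fixed schedule.

Regularly spaced grids are much worse under periodic refits.

**Proposition 1** (Frozen grids)**.** *Let $A$ have diameter $W>0$ and largest gap $\Delta$.*

*(a) If every $n_0+1$ points of $A$ span at least $\omega W$, where $n_0\ge1$ and $\omega\le1$, then $h_\infty([A])\ge\sigma^2\sqrt\omega/(2n_0)$.*

*(b) We have $h_\infty([A])\le\frac\sigma2\sqrt{\Delta/(W+\Delta)}$.*

*(c) For every grid family, $h_\infty/4\le h_N\le h_\infty$ whenever $N\ge2h_\infty^{-2}$.*

An evenly spaced grid therefore has $h_\infty\asymp m^{-1/2}$. By (6), over long horizons it needs order $P$ levels to reach regret $O(\sqrt T)$ with periodic refits, while the Cauchy grid needs order $\sqrt P$. The evenly spaced grid also has $h_1=\sigma^2/m$ (Appendix A). Triggering thus lowers its price in (5) by a factor of order $m$ for one component, but by at most $16$ once $N$ exceeds a constant multiple of $m$.

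## 6 CONSEQUENCES FOR BaCR

BaCR's upper endpoint is an affine image of a frozen quantile $\widehat Q^\tau$, with $\tau\in[1/2,q_{\max}]$. Its tracker starts at $\tau=1-\alpha/2$ and is clipped to this range. It adds $\eta(1-\alpha/2)$ after an upper miss and subtracts $\eta\alpha/2$ otherwise. The next bound concerns the Winkler score of the whole interval, so it accounts for any gain made by the lower endpoint.

**Corollary 1** (Limits of affine recalibration)**.** *Let $\alpha\le1/2$. Suppose the frozen curve is time-invariant, and that its difference quotients on $[1/2,q_{\max}]$ are positive and within a factor $\gamma$ of one another. Allow any deterministic periodic affine recalibrator and any deterministic lower endpoint. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that some residual sequence in $[-1,1]$ of length $T=KP$ forces the following Winkler regret against the best fixed interval.*

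*(a) The regret is at least $c\sqrt{PT/m}$ if $K\ge Cm$ and the upper tracker is any deterministic rule on $m\ge2$ equally spaced levels.*

*(b) The regret is at least $c\sqrt{\eta PT}$ if $K\ge C/\eta$, $\alpha$ is rational, and the upper tracker is BaCR's, with $\eta\le1$, on the full continuum of levels. This holds with or without reset and replay.*

Remark 2 of Anonymous (2026) obtains asymptotic coverage under accurate quantiles when $\eta\to0$ and $\eta P\to\infty$. By (b), the worst-case regret of such designs exceeds $\sqrt T$ by a diverging factor of order at least $\sqrt{\eta P}$. For the example $\eta=P^{-1/2}$ given there, the tracker can visit $O(\sqrt P)$ levels and the factor is $P^{1/4}$. With order $\sqrt P$ levels, Algorithm 1 has regret $O(\sqrt T)$ at each endpoint.

**Remark 1** (Scope)**.** *These worst-case bounds do not conflict with BaCR's experiments. Those use $P=36$ and $\eta P\approx1$, where the factor above is constant. Our lower bounds do not cover randomized trackers facing a sequence fixed in advance, or arbitrary trackers that interpolate between levels. Our algorithms treat one threshold per component and may issue values outside $[0,1]$. They do not enforce an ordering between two separately tracked endpoints.*

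## 7 CONCLUSION

For deterministic tracking on a finite grid, the worst-case cost of infrequent recalibration is set by the shape of the grid. Replacing even spacing by Cauchy spacing improves the dependence on the number of levels from $m^{-1/2}$ to $m^{-1}$. No tracker, recalibrator or refit schedule improves that order further. With many components and large optimal grids, periodic refits are asymptotically optimal even in the constant.

## A THEORETICAL ANALYSIS

**Facts about Rounding.** We have $\ell(x,z)=\max_{g\in\{1-\beta,-\beta\}}g(z-x)$. The function $d(\cdot,A)$ is 1-Lipschitz, and $d(b+sz,b+sA)=s\,d(z,A)$.

On a gap of length $\Delta$, the maximum of $d$ is $\sigma^2\Delta$. On any closed interval of length $\Delta$ with no grid point in its interior, the maximum is at least $\sigma^2\Delta$.

The set $\{z:\ell(x,z)<a\}$ is an open interval of length $a/\sigma^2$. Since $m$ open intervals of length $2/m$ cannot cover $[-1,1]$,

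$$h_1\ge\sigma^2/m.\tag{7}$$

Equality holds for evenly spaced grids, because the closures of these intervals can tile $[-1,1]$. Taking all $A_j$ equal in (1) shows that $h_N\le h_\infty$ for every $N$.

### A.1 Upper Bounds

Define the *cost* of an epoch of length $n$ as $\|G_n\|^2-2\sum_{i\le n}\langle x_i,g_i\rangle$. The last epoch is truncated at time $T$.

**Lemma 1** (Reduction to epochs)**.** *Suppose the thresholds are $\frac12+(S_{j,t_k}+x_{j,i})/L$, and the epoch costs up to time $T$ sum to at most $V$. Then $\mathrm{Reg}_T\le L/8+V/(2L)$. If $|x_{j,i}|\le X$ and epochs have length at most $\bar n$, then $|S_{j,t}|\le L/2+X+\bar n$.*

*Proof.* Fix a component and let $G^{(k)}$ be its total feedback in epoch $k$. We have $\ell(q_t,R_t)=g_t(R_t-q_t)$ and $\ell(u,R_t)\ge g_t(R_t-u)$. Hence the regret against $u$ is at most $\sum_tg_t(u-q_t)$. By the identity $2\sum_kS_{t_k}G^{(k)}=S_T^2-\sum_k(G^{(k)})^2$, this sum equals

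$$\Big(u-\frac12\Big)S_T-\frac{S_T^2}{2L}+\frac1{2L}\sum_k\Big[(G^{(k)})^2-2\sum_ix_ig_i\Big].$$

The first two terms total at most $L/8$. Averaging over components gives the regret bound.

If $S_{t_k}>L/2+X$, every threshold in the epoch exceeds $1$, so $S$ decreases. If $S_{t_k}<-L/2-X$, every threshold is negative, so $S$ increases. Since $S$ moves by at most $\bar n$ in an epoch, the second claim follows by induction. □

**Lemma 2** (Periodic version)**.** *The first $n\le P$ steps of an epoch cost at most $\nu n$, where $\nu=4h^2P/(1-\varepsilon)+1/\varepsilon$.*

*Proof.* Fix a component and put $w_i=\varepsilon+\lambda i\in[\varepsilon,1]$. Rounding gives

$$2(z_i-x_i)g_i\le2d(z_i,rA)\le2h(r+z_i^2/r)=4h^2/\lambda+\lambda z_i^2.\tag{8}$$

Expand $G_i=G_{i-1}+g_i$. Using $G_{i-1}^2/(w_iw_{i-1})\ge z_i^2$ and then (8),

$$\frac{G_i^2}{w_i}-\frac{G_{i-1}^2}{w_{i-1}}=2z_ig_i+\frac{g_i^2}{w_i}-\frac{\lambda G_{i-1}^2}{w_iw_{i-1}}\le2x_ig_i+\nu.$$

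Sum over $i$ and use $G_n^2\le G_n^2/w_n$. □

**Lemma 3** (Triggered version)**.** *The radii satisfy $r_k\le2P'$, and at most $t/P+O(1)$ epochs start by time $t$. The costs up to time $T$ sum to at most $\nu'T+J^2$, where $\nu'=1+J+4h^2P'/\vartheta$ and $\vartheta=1-1/J$.*

*Proof.* *Radii.* Since $-J\le\xi_k<1$, the factor in (3) lies in $[1/2,2]$. It exceeds $1$ only if the epoch saturates with $n_k<P'$. In that case $r_k\le\|G_{n_k}\|\le n_k<P'$. Hence $r_k\le2P'$ for all $k$.

*Number of epochs.* We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $\xi_k^2\le\chi_k+Jn_k/P'$. Summing the logarithm of (3) over the epochs completed by time $t$ gives

$$2J^2\log(2P')\ge(1-J^{-2})\sum_k\chi_k-(1+J^{-1})\frac t{P'}.$$

So at most $\frac J{J-1}\frac t{P'}+O(1)$ of these epochs saturate. At most $t/(JP')$ of them do not. The total is at most $\frac{J+1}{J-1}\frac t{P'}+O(1)\le t/P+O(1)$.

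*Costs.* Consider an epoch of length $n$ and let $c=\Pi_k(G_n)$. Projection is non-expansive and $\|g_i\|\le1$, so

$$\|z_{i+1}-c\|^2\le\|z_i-c\|^2+2J\langle z_i-c,g_i\rangle+J^2.$$

Summing yields $2\sum_i\langle c-z_i,g_i\rangle\le\|c\|^2/J+Jn$. Rounding gives $\langle z_i-x_i,g_i\rangle\le2hr_k$. The cost is therefore at most

$$\|G_n-c\|^2-\vartheta\|c\|^2+Jn+4hr_kn.$$

Here $\|G_n-c\|\le1$, because $G_{n-1}$ lies in the ball. Also $\|c\|^2\ge\chi_kr_k^2$ and $4hr_k\le\vartheta r_k^2/P'+4h^2P'/\vartheta$. The cost is thus at most

$$\nu'n-\vartheta r_k^2\xi_k=\nu'n+\vartheta J^2(r_k^2-r_{k+1}^2).$$

This also holds for a truncated epoch, with $r_{k+1}$ defined by (3). The sum telescopes. □

### A.2 Lower Bounds

The method is deterministic, so we may construct each score after computing the corresponding threshold. Fix a component and $L>0$.

The adversary *aims at* $c\in[0,1]$ by choosing $R_t=\mathbf 1\{q_t<c\}$. A miss then occurs exactly when $R_t=1$. Consequently $g_t(c-q_t)=\ell(q_t,c)$, and $\ell(u,R_t)=g_t(R_t-u)$ for every $u\in[0,1]$. The component's regret at time $t$ is therefore $\max_{[0,1]}F_t$, where $F_t(u)=\sum_{s\le t}g_s(u-q_s)$. Define

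$$\Phi_t=\max_{u\in[0,1]}\Big\{F_t(u)-\frac L2\Big(u-\frac12\Big)^2\Big\},\qquad y_t=\frac12+\frac{S_t}L.$$

Then $\Phi_0=0$, and the regret is at least $\Phi_t$. If $y_t\in[0,1]$, the expression in braces equals $\Phi_t-\frac L2(u-y_t)^2$. Aiming at $c$ for $n$ steps against a grid $A$, and evaluating at $u=c$, gives

$$\Phi_{t+n}\ge\Phi_t+n\,d(c,A)-\frac L2(c-y_t)^2.\tag{9}$$

**Lemma 4** (Three adversaries)**.** *Each strategy below chooses targets within $D/L$ of the current value $y=y_t$. Its guarantee holds whenever $y\in[D/L,1-D/L]$ at the time of the choice, for the components concerned.*

*(i) Against any method, with $D=1$, the potential gains at least $\sigma^2/(2L)$ per step.*

*(ii) Against a periodic method, with $D=2P$, it gains at least $2h_\infty^2P^2/L$ per period.*

*(iii) Against any grid method, with $D=2h_NP\sqrt N$, its average over components gains at least $2h_N^2P(2n-P)/L$ in an epoch of length $n$.*

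*Proof.* (i) Apply (9) with $n=1$, $A=\{q_{t+1}\}$ and $c=y+g/L$, where $g\in\{1-\beta,-\beta\}$. The gain is at least $g(y-q_{t+1})+g^2/(2L)$. With weights $\beta$ and $1-\beta$, these two bounds average to $\sigma^2/(2L)$. Choose the larger.

(ii) Let $c$ maximize $Pd(c,A)-\frac L2(c-y)^2$ over $\mathbb R$. Comparison with $y$ gives $\frac L2(c-y)^2\le P|c-y|$, so $|c-y|\le2P/L$.

Put $r=2h_\infty P/L$. Since $(A-y)/r\in\mathcal A$, some $z$ satisfies $d(y+rz,A)\ge rh_\infty(1+z^2)$. The maximum is therefore at least $Prh_\infty(1+z^2)-Lr^2z^2/2=2h_\infty^2P^2/L$.

(iii) Put $r=2h_NP/L$ and apply (1) to the grids $(A_j-y_j)/r$. This gives $z$ with $\|z\|\le1$ such that the targets $c_j=y_j+rz_j$ satisfy $\frac1N\sum_jd(c_j,A_j)\ge2h_Nr$. Note that $|z_j|\le\sqrt N$. Keep these targets until the epoch ends. By (9), the average gain is at least $2h_Nrn-Lr^2/2$, which is the stated amount. □

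For any number of components, the $N=1$ form of (iii) can also be run on each component separately. We call this strategy (iii′). It has $h_1$ in place of $h_N$, and $D=2h_1P$.

**Infinite Horizon.** Suppose the method guarantees $|S_{j,t}|\le B$. With $L=2(B+D)$, the condition of Lemma 4 always holds. Sum the gains, using the epoch budget for (iii). This gives

$$\rho(B)\ge\frac{\sigma^2}{4(B+1)},\qquad\rho^{\rm per}(B)\ge\frac{h_\infty^2P}{B+2P},\qquad\rho(B)\ge\frac{h_N^2P}{B+2h_NP\sqrt N}.\tag{10}$$

Strategy (iii′) similarly gives

$$\rho(B)\ge\frac{h_1^2P}{B+2h_1P}\ge\frac13\min\Big\{h_1,\frac{h_1^2P}B\Big\}.\tag{11}$$

**Finite Horizon.** Suppose $D\le L/4$. Follow (i), (ii) or (iii′) until $|S_t|>L/4$ at a time when a target must be chosen. If this happens, the maximizer defining $\Phi_t$ is more than $1/4$ from $1/2$, so $\max F_t\ge\Phi_t+L/32$. From then on, aim at a maximizer of $F_t$. The value of $F$ at that point never decreases.

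For (i), take $L=8\sigma\sqrt T$ with $T\ge\sigma^{-2}$. Whether or not the adversary stops early,

$$\mathrm{Reg}^*_T\ge\min\{L/32,\ \sigma^2T/(2L)\}=\sigma\sqrt T/16.\tag{12}$$

For (ii) and (iii′), take $L=16hP\sqrt K$, with $h=h_\infty$ and $h=h_1$ respectively. The condition $D\le L/4$ holds for (ii) when $h\sqrt K\ge1/2$, and it always holds for (iii′).

There are at most $K$ epochs, so at an early stop $\Phi_t\ge-2h^2P^2K/L=-hP\sqrt K/8$. The regret is then at least $3hP\sqrt K/8$. Without an early stop, $\Phi_T\ge2h^2P^2K/L=hP\sqrt K/8$. In either case,

$$\mathrm{Reg}_T^*\ge h\sqrt{PT}/8.\tag{13}$$

### A.3 Proof of Theorem 2

The lower bounds are (10) and (13).

For the upper bound in (6), take any $h>h_\infty$ and set $\varepsilon=1/(1+2h\sqrt P)$. Then $\nu=(1+2h\sqrt P)^2$. Lemmas 1 and 2 with $L=2\sqrt{\nu T}$ give regret at most $\frac12\sqrt T+h\sqrt{PT}$. Let $h\downarrow h_\infty$. This upper bound holds for every $K$.

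For (5), both versions of Algorithm 1 have bounds $X$ and $\bar n$ that do not depend on $L$. Taking $L=2(B-X-\bar n)$ in Lemma 1 gives

$$\limsup_{B\to\infty}B\rho^{\rm per}(B)\le\nu/4,\qquad\limsup_{B\to\infty}B\rho^{\rm trig}(B)\le\nu'/4.$$

Divide by $P$ and let $P\to\infty$ with $\varepsilon$, $J$ and $h$ fixed. The two bounds tend to $h^2/(1-\varepsilon)$ and $h^2J(J+1)/(J-1)^2$. Finally let $\varepsilon\to0$ and $J\to\infty$, and let $h$ decrease to $h_\infty$ or $h_N$ respectively. □

### A.4 Proof of Theorem 3

**The Constants.** For finite $N$, let $I(\theta)=\int_0^{\sqrt N}\psi_\theta^{-1}$. This function is convex and diverges as $\theta\to0$. Its derivative satisfies

$$I'(\theta)=\int_0^{\sqrt N}\frac{z^2-1}{\psi_\theta(z)^2}\,dz,\qquad I'(1)=\sqrt N\,(N/3-1).$$

The minimizer is therefore $1$ when $N\le3$, and it is an interior point when $N>3$.

For $N=\infty$, the integral is $\pi/(2\sqrt{\theta(1-\theta)})$, with minimum $\pi$ at $\theta=1/2$. The sequence $\kappa_N$ is increasing and bounded by $\pi$. Fatou's lemma along a convergent subsequence of minimizers shows that its limit is $\pi$.

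Below, $\psi$ denotes $\psi_\theta$ at the minimizer.

**Upper Bound.** Stop the recursion (4) at the first $a_n\ge Z$, and call the resulting grid $A$. For $|z|\le a_n$, the bound on gaps gives $d(z,A)\le\sigma^2\delta\psi(z)$.

For $z\in[a_i,a_{i+1}]$ we have $\psi(z)\le\psi(a_i)(1+2\delta z)$. Hence $\int_{a_i}^{a_{i+1}}(1+2\delta z)\psi(z)^{-1}dz\ge\delta$. Summing over $i\le n-2$ gives

$$|A|\le3+\frac2\delta\int_0^Z\frac{dz}{\psi(z)}+4\int_0^Z\frac{z\,dz}{\psi(z)}.$$

Put $h=\sigma^2\delta/2$.

- For finite $N$, take $Z=\sqrt N$. If $\|z\|\le1$, then $|z_j|\le Z$ and $\frac1N\sum_j\psi(z_j)\le1$. So the maximum in (1) is at most $h$.
- For $N=\infty$, take $Z=1/(4h)$. For $|z|>a_n$ we have $d(z,A)\le|z|-Z\le hz^2$. So $d(z,A)\le h(1+z^2)$ everywhere.

In both cases $|A|\le2\kappa_N/\delta+O(\log(1/\delta))$. A choice $\delta=(2\kappa_N+o(1))/m$ gives $|A|\le m$ and proves the upper bound.

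**Lower Bound.** Let $N$ be finite. We first construct a random vector $Y$ with $\|Y\|\le1$ whose coordinates all have the density $f=\psi^{-2}/(2\kappa_N)$ on $[-\sqrt N,\sqrt N]$.

For $N\le3$, $f$ is uniform. Take the first $N$ coordinates of a uniform point on the Euclidean sphere of radius $\sqrt N$ in $\mathbb R^3$. Each coordinate is uniform by Archimedes' theorem.

For $N>3$, the equation $I'(\theta)=0$ gives $\int\psi^{-2}=\int z^2\psi^{-2}$ over $[-\sqrt N,\sqrt N]$. Both integrals then equal their convex combination $\int\psi\cdot\psi^{-2}=2\kappa_N$. Thus $f$ is a probability density with second moment $1$. The square of a variable with density $f$ has a decreasing density on $(0,N)$ and mean $1$.

We now use the theorem of Wang & Wang (2011): *if a law has a monotone density on $[a,b]$ and its mean lies in $[a+\frac{b-a}N,\ b-\frac{b-a}N]$, then there are $N$ random variables with that law whose sum is constant.* It provides variables $Y_1^2,\dots,Y_N^2$ with the required law and sum $N$. Attaching independent random signs gives $Y$.

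Divide $[-\sqrt N,\sqrt N]$ into $M$ cells of equal length $w$, and let $p_i$ be the mass of cell $i$ under $f$. Fix grids $A_1,\dots,A_N\in\mathcal A_m$. If cell $i$ has $n_i$ points of $A_j$ in its interior, then it contains a point where $d(\cdot,A_j)\ge\sigma^2w/(n_i+1)$.

Move $Y_j$ to that point of its cell, and call the resulting vector $Y'$. Then $\|Y'\|\le1+w$. Two applications of Cauchy–Schwarz give

$$\mathbb E\,d(Y'_j,A_j)\ge\sigma^2\sum_i\frac{p_iw}{n_i+1}\ge\frac{\sigma^2\big(\sum_i\sqrt{p_iw}\big)^2}{m+M}\ge\frac{\sigma^2\big(\int\sqrt f\big)^2}{m+M}=\frac{2\kappa_N\sigma^2}{m+M}.$$

The grids were arbitrary and $\mathcal A_m$ is closed under scaling, so $(1+w)h_N\ge\kappa_N\sigma^2/(m+M)$. Let $m\to\infty$ and then $M\to\infty$. The case $N=\infty$ follows from $h_\infty\ge h_N$ and $\kappa_N\to\pi$. □

### A.5 Proof of Theorem 1

The lower bounds follow from (7), the first inequality in (10), and (11)–(13). It suffices to prove the upper bounds for periodic methods.

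The grid $\{0\}$ shows that $h_\infty(\mathcal A_m)\le1/2$. Together with Theorem 3, this gives $h_\infty(\mathcal A_m)=O(1/m)$ for all $m\ge1$. Part (a) now follows from the upper bound in (6), which holds for every $K$.

For (b), take $L=B$. Run the periodic version with $\varepsilon=1/2$ and a template of at most $m-2$ points with $h=O(1/m)$. Add the thresholds $1$ and $-1/L$ to every grid. They force coverage and miscoverage respectively, like the full and empty sets of Gui et al. (2026).

Let $\tilde q=\frac12+(S_{t_k}+z_i)/L$. Issue $1$ if $\tilde q\ge1$, issue $-1/L$ if $\tilde q\le-1/L$, and round as before otherwise. Define $x_i$ from the threshold actually issued. In the first two cases $(z_i-x_i)g_i\le0$, so the outer inequality in (8) still holds, and so does Lemma 2. The regret per step is therefore asymptotically at most $(8h^2P+2)/(2B)$.

To check coverage, suppose $S_t$ is a strict running maximum, reached at step $i$ of an epoch. This step is a miss, so $\tilde q<1$, that is, $S_{t_k}+z_i<L/2$. Also $G_{i-1}>-1$. Since $z_i$ is $G_{i-1}$ times a factor in $[1,2]$, we have $z_i\ge G_{i-1}-1$. Hence $S_t<L/2+2$.

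At a strict running minimum, we similarly have $S_{t_k}+z_i>-L/2-1$ and $z_i\le G_{i-1}+1$. Hence $S_t>-L/2-3$. Since $B\ge6$, it follows that $|S_t|\le B$ at all times. This proves $\rho(B)=O(1/B+P/(m^2B))$.

For the other term of the minimum, use the fixed grid $\{-1/L\}\cup\{i/(m-2):0\le i\le m-2\}$. Apply the same three cases to $\tilde q=\frac12+S_{t-1}/L$. Then $|S_t|\le L/2+2$ and $(\tilde q-q_t)g_t\le1/(m-2)+1/L$. Apply Lemma 1, counting each step as an epoch in the analysis only. This gives $\rho(B)\le3/(2B)+1/(m-2)$. □

### A.6 Proof of Proposition 1

The inequalities $(1-\beta)(z-\max A)\le h(1+z^2)$ and $\beta(\min A-z)\le h(1+z^2)$ hold for all $z$ exactly when

$$\max A\ge\frac{1-\beta}{4h}-\frac h{1-\beta},\qquad-\min A\ge\frac\beta{4h}-\frac h\beta.\tag{14}$$

The two right-hand sides sum to $1/(4h)-h/\sigma^2$.

(a) Suppose an affine image, still called $A$, satisfies $d(z,A)\le h(1+z^2)$ for all $z$. We may assume $h<\sigma^2/(2n_0)$, since otherwise the bound is immediate. Then $h^2\le\sigma^2/16$, and (14) gives $W\ge1/(8h)$.

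The closed intervals $\{z:\ell(x,z)\le2h\}$, for $x\in A$, cover $[-1,1]$. They are translates of one another, with length $2h/\sigma^2<1/n_0$. So some $n_0+1$ consecutive ones form a connected chain, and their grid points span at most $2n_0h/\sigma^2$. Hence $\omega\le16n_0h^2/\sigma^2$. Since $\sigma\le1/2$, this implies the claim.

(b) Let $h$ be the stated bound, and scale $A$ so that $\Delta=h/\sigma^2$. Then $W=1/(4h)-h/\sigma^2$, so a translation makes both parts of (14) equalities. Between grid points, $d\le\sigma^2\Delta=h$.

(c) The upper bound was noted after (7). Put $h=h_\infty$. Given $A_1,\dots,A_N$, let $c_j$ maximize $d(c,A_j)-hc^2$. Then $d(c_j,A_j)\ge h(1+c_j^2)$, and the Lipschitz property gives $|c_j|\le1/h$.

Keep the longest initial run of the $c_j$ whose squares sum to at most $N$, and replace the others by $0$. If all are kept, then $\sum_jd(c_j,A_j)\ge hN$. Otherwise the sum is at least $h(N-h^{-2})\ge hN/2$. Thus $h_N\ge h/4$. □

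### A.7 Proof of Corollary 1

Let $\beta=\alpha/2\le1/4$. We first show that, in both cases, the upper endpoint is a periodic grid method for some family $[A]$.

In (a), $A$ is the image of the $m$ levels under the frozen curve. Proposition 1(a) applies with $n_0=1$ and $\omega=1/(\gamma m)$.

In (b), let $M$ be the denominator of $\beta$. Updating, clipping, resetting and replaying all keep the level in the finite set

$$\Lambda=\Big(\{\tfrac12,\ 1-\beta,\ q_{\max}\}+\tfrac\eta M\mathbb Z\Big)\cap[\tfrac12,q_{\max}].$$

Any four points of $\Lambda$ include two from the same progression, so they span at least $\eta/M$. Proposition 1(a) applies to the image $A$ of $\Lambda$, with $n_0=3$ and $\omega=\eta/(\gamma M)$.

It remains to extend (13) to the Winkler score. For an interval $[-p,q]$, this score is

$$\mathrm W=p+q+\beta^{-1}(R-q)_++\beta^{-1}(-p-R)_+.$$

Use residuals $R\in\{-1,0,1\}$, and now define $g=\mathbf 1\{R=1\}-\beta$ and $g'=\mathbf 1\{R=-1\}-\beta$. Then $\beta\mathrm W\ge|R|-gq-g'p$, with equality when $p,q\in[0,1]$.

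Define $S,F,\Phi,y$ from $(g,q)$ as in Appendix A.2, and define $S',F',\Phi',y'$ from $(g',p)$. The Winkler regret is at least $\beta^{-1}(\max F_T+\max F'_T)$.

Given targets $c$ and $c'$, choose $R$ to maximize $g(c-q)+g'(c'-p)$. To bound this maximum, put probability $\beta$ on $R=-1$, so that $\mathbb Eg'=0$. Put the remaining probability either on $R=1$ or on $R=0$. The maximum is at least each of the two expectations, and hence at least

$$\max\{(1-2\beta)(c-q),\ \beta(q-c)\}\ge\tfrac23\,\ell(q,c).$$

With $c'=y'$, inequality (9) therefore holds for $\Phi+\Phi'$, with $\frac23d$ in place of $d$.

Repeat strategy (ii) and the finite-horizon argument with $h=\frac23h_\infty([A])$. Stop when either $|S|$ or $|S'|$ exceeds $L/4$ at a period boundary, and then fix both targets at maximizers of $F$ and $F'$. For $K\ge h_\infty([A])^{-2}$, the Winkler regret is at least

$$\frac{h_\infty([A])\sqrt{PT}}{12\beta}.$$

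The two lower bounds on $h_\infty([A])$ give (a) and (b). □
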